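\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Prediction Changes in Target Robust\\ Quadratic Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A domain-adaptive classifier can only reduce the error if it labels some target samples differently from the source classifier. Target Robust discriminant analysis strictly improves the target likelihood as soon as the number of target samples $m$ exceeds the number of features $D$. We ask when its quadratic version changes a prediction. For two or three classes, a well-concentrated target distribution and $D\ll m\ll D^2$, it changes a vanishing fraction of the predictions, simultaneously for \emph{all} source classifiers. A constant fraction can change once $m$ is of order $D^2$, or once there are four classes. If the source log-odds have bounded scale, the adapted posteriors are \emph{exactly} the source posteriors on the whole target sample, up to $m$ of order $D^2/\log D$. On new target samples they are asymptotically constant.
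\keywords{Domain Adaptation \and Discriminant Analysis \and High Dimensions}
\end{abstract}

\section{Introduction}
In domain adaptation, a classifier trained in a source domain is adjusted using unlabelled samples from a target domain. Such adjustments can do harm. The Target Robust (TR) estimator of Kouw and Loog \cite{KL} guards against this by maximizing the gain in likelihood under the worst labelling of the target samples. For discriminant analysis, they prove that the gain is almost surely positive when $m>D$, whatever the domain shift. They also observe that a better likelihood need not give a better classifier. A more basic question comes first: does the adapted classifier differ from the source classifier at all?

We answer this question for quadratic discriminant analysis (QDA) in high dimensions, where the relevant sample size turns out to be $D^2$. Below it, and with at most three classes, no source classifier has a constant fraction of its predictions changed, however badly it suits the target (Theorem \ref{thm:labels}). For sources of moderate confidence, the posterior at a given target sample changes with probability at most $Ce^{-cD^2/m}$ (Theorem \ref{thm:exact}). The estimator then memorizes the source posteriors on the sample and loses them elsewhere (Corollary \ref{cor:fresh}). The order $D^2$, the limit of three classes and the exponent $D^2/m$ cannot be improved (Theorem \ref{thm:sharp}).

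\section{Target Robust Estimator}
Let $z_1,\dots,z_m\in\mathbb{R}^D$ be the target samples. A QDA parameter $\theta$ consists of positive priors $\pi_k$, means $\mu_k$ and non-singular covariance matrices $\Sigma_k$ for $K\ge2$ classes. Its \emph{scores} are $t_k(z)=\log[\pi_k\,\N(z\mid\mu_k,\Sigma_k)]$. A \emph{source} is any such parameter, and its scores are written $s_k$. The TR-QDA estimate of \cite{KL} is
\[
\hat\theta^{\mathcal T}=\arg\max_\theta\ \min_{q\in\Delta_{K-1}^m}\ \frac1m\sum_{j=1}^m\sum_{k=1}^K q_{jk}\,\big[t_k(z_j)-s_k(z_j)\big],
\]
where each row of the soft labelling $q$ is a probability vector.

Put $d=D+1$ and $v=(1,z)\in\mathbb{R}^d$, with the constant coordinate indexed by $0$. A bar denotes an average over $j=1,\dots,m$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\|\cdot\|$ is the operator norm. We identify a Gaussian $\N_M$ with its moment matrix $M=\E\,vv^\top$. Then $\det M=\det\Sigma$ and $v^\top M^{-1}v=1+(z-\mu)^\top\Sigma^{-1}(z-\mu)$. Hence, for scores $t=\log[\pi\N_M]$ and $t'=\log[\pi'\N_{M'}]$, the mean of $t-t'$ under any distribution with moment matrix $H$ is
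\begin{equation}\label{eq:mean}
\log\frac{\pi}{\pi'}+\KL(M\|M')+\frac12\big\langle H-M,\ M'^{-1}-M^{-1}\big\rangle ,
\end{equation}
where $\KL$ is the Kullback--Leibler divergence between the two Gaussians.

A \emph{weight vector} is a $w\in[0,\infty)^m$ with $\bar w=1$. Its moment matrix is $M_w=\frac1m\sum_jw_jv_jv_j^\top$. The maximum likelihood \emph{fit} of a labelling $q$ has priors $\pi_k=\overline{q_{\cdot k}}$ and moment matrices $M_k=M_{w_k}$, with weight vectors $w_k=q_{\cdot k}/\pi_k$. The next lemma spells out the saddle point used in \cite{KL,Loog}.

\begin{lemma}\label{lem:saddle}
Suppose the samples affinely span $\mathbb{R}^D$. Then $\hat\theta^{\mathcal T}$ exists and is unique. A parameter equals $\hat\theta^{\mathcal T}$ if and only if it is the fit of a labelling $q$ such that, for all $j,k,l$,
\begin{equation}\label{eq:kkt}
q_{jk}>0\quad\Longrightarrow\quad t_k(z_j)-s_k(z_j)\le t_l(z_j)-s_l(z_j).
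\end{equation}
\end{lemma}
\begin{proof}
The objective is $G(\theta)=\frac1m\sum_j\min_k(t_k-s_k)(z_j)$. In minimal natural parameters, it is a concave piecewise linear function minus the strictly convex log-partition function. Up to a constant, it is bounded above by the log-likelihood of the labelling $q\equiv1/K$. The latter has compact superlevel sets, because the sample covariance is non-singular. So there is a unique maximizer, characterized by $0\in\partial G$. This condition says that the model moments match those of a labelling supported on the minimizing classes. \qed
\end{proof}

From now on, $t_k,\pi_k,M_k,w_k$ and $q$ refer to the TR estimate. The \emph{prediction changes to $k$} at $z_j$ if $k$ maximizes $t_k(z_j)$ but not $s_k(z_j)$. By \eqref{eq:kkt}, this forces $q_{jk}=0$. The \emph{posterior changes} at $z_j$ if $(t_k-s_k)(z_j)$ depends on $k$, which forces $q_{jk}=0$ for some $k$. Finally, if $(q,t)$ and $(q',t')$ both satisfy \eqref{eq:kkt} at $z_j$ for the same source, then
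\begin{equation}\label{eq:mono}
\sum_k(q_{jk}-q'_{jk})\,(t_k-t'_k)(z_j)\le0 .
\end{equation}
Indeed, $q_j$ minimizes the average of $t_k-s_k$ over the classes, and $q'_j$ minimizes that of $t'_k-s_k$.

\section{Quadratic Discriminant Analysis in High Dimensions}
The target samples are drawn independently from a continuous distribution. Since the estimator is affine equivariant, we choose coordinates in which this distribution has mean zero and identity covariance. Throughout, we assume that in these coordinates, for a constant $\kappa$:
\begin{itemize}
\item[(A1)] $\Prob(|f(z)-\E f(z)|\ge r)\le2e^{-r^2/\kappa^2}$ for all $1$-Lipschitz $f$ and all $r>0$;
\item[(A2)] the projection of $z$ on any unit vector has a density bounded by $\kappa$.
\end{itemize}
This covers all Gaussians, and all Gaussian mixtures with bounded divergences between their components, with $\kappa$ independent of $D$. The letters $c,C$ denote positive constants that do not depend on $m$ or $D$. We write
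\[
\Lambda=\frac{d^2}{2m},\qquad E_a=\frac1m\sum_ja_j\,(v_jv_j^\top-I)\quad(a\in\mathbb{R}^m).
\]

Assumption (A1) implies the Hanson--Wright inequality \cite[Theorem 2.3]{Adamczak}. Together with (A1) for linear functions and for $|z|$, it gives, for every matrix $A\neq0$ and $0<\eta\le1$,
\begin{equation}\label{eq:hw}
\E\exp\frac{|v^\top Av-\tr A|}{C\|A\|_F}\le2,\qquad \Prob\big(\big||v|^2-d\big|>\eta d\big)\le Ce^{-c\eta^2d}.
\end{equation}
By independence and Markov's inequality, for fixed $A$, $a\in[-1,1]^m$ and $r\ge1$,
\begin{equation}\label{eq:tail}
\Prob\big(|\langle E_a,A\rangle|>Cr\|A\|_F\big)\le e^{-rm}.
\end{equation}

\subsection{Likelihoods of Weighted Fits}
We write $D\ll m\ll D^2$ if $m/D\to\infty$ and $\Lambda\to\infty$. In this regime, bounds hold with probability tending to one, and $o(\cdot)$ refers to convergence in probability. The worst-case labelling depends on the data, so we need bounds that are uniform over all weights.

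\begin{lemma}\label{lem:matrix}
Let $D\ll m\ll D^2$ and fix $R\ge1$. Uniformly over $a,b\in[-1,1]^m$ and weight vectors $w\le R$:
\begin{itemize}
\item[(i)] $\langle E_a,E_b\rangle=2\Lambda\,\overline{ab}+o(\Lambda)$;
\item[(ii)] the eigenvalues of $E_a$ split into two groups: the first has sum of squares at most $C$, and those in the second are at most $C\sqrt{d/m}$ in absolute value;
\item[(iii)] $cI\preceq M_w\preceq CI$, with constants depending on $R$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Expand $\langle E_a,E_b\rangle$ as a double sum. By \eqref{eq:hw}, $\|v_jv_j^\top-I\|_F^2=d^2(1+o(1))$ uniformly in $j$, so the diagonal terms contribute $2\Lambda\overline{ab}+o(\Lambda)$. The other terms sum to four times the average of $\langle E_{a1_J},E_{b1_{J^c}}\rangle$ over all subsets $J$ of the indices.

Let $\rho=\max_a\|E_a\|_F$. There are $5^m$ pairs $a',b'\in\{-1,0,1\}^m$ with disjoint supports, and for each of them $E_{a'}$ and $E_{b'}$ are independent. By \eqref{eq:tail} with $r=2$, all these pairs satisfy $|\langle E_{a'},E_{b'}\rangle|\le C\rho$. By bilinearity, the off-diagonal sum is at most $C\rho$ in absolute value for all $a,b$. Hence $\rho^2\le3\Lambda+C\rho$, so $\rho=O(\sqrt\Lambda)=o(\Lambda)$.

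(ii) Let $n=\lceil m/d\rceil$. The matrices of rank at most $n$ and unit Frobenius norm have a $\frac14$-net of size $36^{(2d+1)n}\le e^{Cm}$ \cite[Lemma 3.1]{CP}. By \eqref{eq:tail}, $|\langle E_a,A\rangle|\le C$ for all $A$ in the net and all sign vectors $a$, and hence for all $a$. The difference between such a matrix and its nearest net point is a sum of two matrices of rank at most $n$ and Frobenius norm at most $\frac14$. So the bound $2C$ holds on the whole set. This bounds the Euclidean norm of the $n$ eigenvalues that are largest in absolute value. The others are then at most $2C/\sqrt n$ in absolute value.

(iii) The upper bound follows from (ii) and $M_w=I+E_w$. Slabs have VC dimension $O(D)$, so their empirical measures deviate from their probabilities by $O(\sqrt{D/m})$ in expected supremum. By (A2), every slab of half-width $1/(8\kappa R)$ therefore contains at most $m/(2R)$ samples, and thus at most half of the weight. So the weighted covariance is at least $\frac12(8\kappa R)^{-2}I$. The weighted mean is bounded, and it follows that $M_w^{-1}$ is bounded. \qed
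\end{proof}

When $M_w$ is non-singular, define the log-likelihood ratio
\[
L_w(z)=\log\frac{\N_{M_w}(z)}{\N_I(z)}=\frac12v^\top(I-M_w^{-1})v-\frac12\log\det M_w .
\]
The next lemma shows that, to leading order, the value of $L_w$ at a sample depends on the weight of that sample and not on its position. Its second part is needed for classes with tiny priors, whose weights are unbounded.

\begin{lemma}\label{lem:fit}
Let $D\ll m\ll D^2$ and fix $R\ge1$.
\begin{itemize}
\item[(a)] Uniformly over weight vectors $w\le R$,
\[
\frac1m\sum_j\Big|L_w(z_j)-\Lambda\big(w_j-\tfrac12\overline{w^2}\big)\Big|=o(\Lambda).
\]
\item[(b)] Uniformly over index sets $F$ with $|F|\ge m/R$, and over all weight vectors $w$ that vanish on $F$ and have $M_w\succ0$,
\[
\frac1{|F|}\sum_{j\in F}L_w(z_j)\le o(\Lambda).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{lem:matrix}, the eigenvalues $e_i$ of $E_w$ lie in $[c-1,C]$ and satisfy $\sum_i|e_i|^3=o(\Lambda)$. Taylor expansion gives $\|I-M_w^{-1}-E_w\|_F=o(\sqrt\Lambda)$ and
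\[
\tr(I-M_w^{-1})-\log\det M_w=-\tfrac12\|E_w\|_F^2+o(\Lambda).
\]
For $a\in[-1,1]^m$, Lemma \ref{lem:matrix}(i) now yields
\begin{align*}
\frac2m\sum_ja_jL_w(z_j)&=\langle E_a,I-M_w^{-1}\rangle+\bar a\,\big[\tr(I-M_w^{-1})-\log\det M_w\big]\\
&=2\Lambda\,\overline{aw}-\Lambda\,\bar a\,\overline{w^2}+o(\Lambda).
\end{align*}
Take $a_j$ to be the sign of the $j$-th error.

(b) Let $M_F=I+E_F$ be the moment matrix of the samples in $F$. Put $\chi(\lambda)=\max(1-1/\lambda,-1)$, with $\chi(0)=-1$. This function is $4$-Lipschitz, so $\|\chi(M)-\chi(M')\|_F\le4\|M-M'\|_F$ for positive semi-definite $M,M'$.

Fix $\eta\in(0,1)$ and draw $N=\lceil m/\eta^2\rceil$ indices independently with probabilities $w_j/m$. Over this draw, their empirical weight vector $w'$ satisfies
\[
\E\|M_{w'}-M_w\|_F^2\le\max_j|v_j|^4/N\le4\eta^2\Lambda .
\]
So some weight vector $w'$ with entries in $(m/N)\mathbb{Z}$ vanishes on $F$ and has $\|M_{w'}-M_w\|_F\le2\eta\sqrt\Lambda$. There are at most $2^m\binom{N+m}{m}\le e^{C_\eta m}$ pairs $(F,w')$ of this form. For each fixed pair, $E_F$ is independent of $M_{w'}$. By \eqref{eq:tail}, all pairs satisfy $\langle E_F,\chi(M_{w'})\rangle\le C_\eta\|\chi(M_{w'})\|_F$. Since $\|E_F\|_F\le C\sqrt\Lambda$, we obtain
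\begin{equation}\label{eq:net}
\langle E_F,\chi(M_w)\rangle\le C_\eta\|\chi(M_w)\|_F+C_\eta\sqrt\Lambda+C\eta\Lambda ,
\end{equation}
where $C$ does not depend on $\eta$.

Let $\lambda_i$ be the eigenvalues of $M_w$, and let $\gamma_i$ be the diagonal entries of $M_F$ in the corresponding eigenbasis. As $1-1/\lambda=\chi(\lambda)-(1/\lambda-2)_+$,
\[
\frac2{|F|}\sum_{j\in F}L_w(z_j)=\langle E_F,\chi(M_w)\rangle+\sum_i\Big[\chi(\lambda_i)-\log\lambda_i-\gamma_i\,(1/\lambda_i-2)_+\Big].
\]
If $\gamma_i\ge\frac12$, the bracket is at most $-\chi(\lambda_i)^2/4$. For $\lambda_i\ge\frac12$, this is the inequality $x+\log(1-x)\le-x^2/4$ on $[-1,1)$. For $\lambda_i<\frac12$, the bracket is at most $\log2-1<-\frac14$. By Lemma \ref{lem:matrix}(ii), at most $C$ indices have $\gamma_i<\frac12$. By (iii), these have $\gamma_i\ge c$, so their brackets are at most $C$.

The sum over $i$ is thus at most $C-\frac14\|\chi(M_w)\|_F^2$. Adding \eqref{eq:net} gives the bound $C+C_\eta^2+C_\eta\sqrt\Lambda+C\eta\Lambda$. Since $\eta$ was arbitrary, the claim follows. \qed
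\end{proof}

\subsection{Unchanged Predictions}
A prediction can only change to a class that gives the sample zero weight. With at most three classes, another class then holds at least half of that sample. This is just enough to give that other class the larger score.

\begin{theorem}\label{thm:labels}
Let $K\le3$ and $D\ll m\ll D^2$. Then, in probability,
\[
\sup_{\text{sources}}\ \frac1m\,\#\{j:\text{the prediction changes at }z_j\}\ \longrightarrow\ 0 .
\]
The supremum includes sources chosen after seeing the target samples.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and suppose that at least $6\varepsilon m$ predictions change for some source. If the prediction at $z_j$ changes to $k$, then $q_{jk}=0$, so $q_{jl}\ge\frac12$ for some $l\ne k$. There are at most six pairs $(k,l)$. Hence there are a pair and a set $F$ with $|F|\ge\varepsilon m$ such that
\[
q_{jk}=0,\qquad q_{jl}\ge\tfrac12,\qquad t_k(z_j)\ge t_l(z_j)\qquad(j\in F).
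\]
In particular, $\pi_l\ge\varepsilon/2$ and $w_l\le2/\varepsilon$.

Let $\alpha\ge\frac12$ be the average of $q_{jl}$ over $F$, and put $\tau=\overline{q_{\cdot l}^2}/\pi_l$. Then
\[
1-\tau=\overline{q_{\cdot l}(1-q_{\cdot l})}/\pi_l\ \ge\ \varepsilon(1-\alpha)/2,
\]
and so $\alpha-\frac\tau2\ge\alpha-\frac12+\frac\varepsilon4(1-\alpha)\ge\frac\varepsilon8$. Apply Lemma \ref{lem:fit}(a) to $w_l$ and Lemma \ref{lem:fit}(b) to $w_k$. Since $\pi_k\le1$, this gives
\[
\frac1{|F|}\sum_{j\in F}(t_l-t_k)(z_j)\ \ge\ \log\frac\varepsilon2+\frac\Lambda{\pi_l}\Big(\alpha-\frac\tau2\Big)-o(\Lambda)\ \ge\ \frac{\varepsilon\Lambda}8-o(\Lambda).
\]
The error term does not depend on the source. With probability tending to one, the right-hand side is positive, which contradicts the choice of $F$. \qed
\end{proof}

Consequently, for sources without ties on the sample, the error rates of TR-QDA and the source classifier differ by $o(1)$ under every labelling of the sample.

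\subsection{Unchanged Posteriors}
We now allow any fixed $K$ and show that the agreement can be exact. In this subsection, the source does not depend on the target samples, and its log-odds have bounded scale under the target distribution:
\begin{equation}\label{eq:source}
\E\exp\big(|s_k(z)-s_l(z)|/B\big)\le2\qquad\text{for all }k,l .
\end{equation}
For a Gaussian target, this amounts to a bound on their second moments. The source marginal may still be arbitrarily far from the target. Constants now depend on $\kappa$, $K$ and $B$.

\begin{lemma}\label{lem:apriori}
Assume \eqref{eq:source} and $CD\le m\le D^2$. With probability at least $1-Ce^{-cD}$, for all $k,l$,
\[
\pi_k\ge c,\qquad cI\preceq M_k\preceq CI,\qquad\|M_k-M_l\|_F\le C .
\]
On the same event, a new target sample $z$ satisfies $\Prob_z\big(|t_k(z)-t_l(z)|>C\sqrt\Lambda+r\big)\le2e^{-cr}$ for all $r>0$.
\end{lemma}
\begin{proof}
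Let $\hat M$ be the unweighted moment matrix. The vectors $v_j$ are isotropic and sub-Gaussian, so $\|\hat M-I\|\le C\sqrt{d/m}\le\frac12$ with probability at least $1-2e^{-cd}$ \cite[Theorem 5.39]{Vershynin}. By \eqref{eq:source}, $\overline{|s_k-s_l|}\le2B$ with probability at least $1-e^{-m}$. Averaging \eqref{eq:kkt} with weights $w_k$ and using \eqref{eq:mean} gives
\begin{equation}\label{eq:apriori}
\log\frac{\pi_k}{\pi_l}+\KL(M_k\|M_l)\ \le\ \overline{w_k\,(s_k-s_l)}\ \le\ \frac{2B}{\pi_k}.
\end{equation}
Choosing $k$ with $\pi_k\ge1/K$ shows that $\pi_l\ge e^{-2BK}/K$ for every $l$. Then \eqref{eq:apriori} bounds all the divergences, so $cM_l\preceq M_k\preceq CM_l$. Since $\sum_l\pi_lM_l=\hat M$, we get $cI\preceq M_k\preceq CI$. The Frobenius bound follows from
\begin{equation}\label{eq:sym}
\KL(M_k\|M_l)+\KL(M_l\|M_k)=\tfrac12\big\|M_l^{-1/2}(M_k-M_l)M_k^{-1/2}\big\|_F^2 .
\end{equation}
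It implies $\|M_k^{-1}-M_l^{-1}\|_F\le C$ and $\|M_k-I\|_F\le C+\|\hat M-I\|_F\le C\sqrt\Lambda$. By \eqref{eq:mean} with $H=I$, we have $|\E_z(t_k-t_l)|\le C\sqrt\Lambda$. The tail bound follows from \eqref{eq:hw}. \qed
\end{proof}

Let a superscript $0$ indicate the TR estimate computed without the last sample $z_m$. Adding that sample raises the scores of the classes to which it is assigned. We show that relabelling the other samples cannot undo this effect.

\begin{lemma}\label{lem:loo}
Assume \eqref{eq:source} and $CD\le m\le cD^2$. Put $\delta_{lk}=(t_l-t_k)(z_m)-(t^0_l-t^0_k)(z_m)$. With probability at least $1-Ce^{-cD}$, we have $|\delta_{lk}|\le C\Lambda$ for all $k,l$, and $\delta_{lk}\ge c\Lambda$ whenever $q_{ml}\ge1/K$ and $q_{mk}=0$.
\end{lemma}
\begin{proof}
For $S\succ0$, write $\pi=S_{00}$ and $M=S/\pi$, and let $\varphi(S)=\pi\log\pi-\frac\pi2\log\det M$. Differentiation shows that $\langle\nabla\varphi(S),vv^\top\rangle$ equals the score $\log[\pi\N_M(z)]$, up to a constant depending only on $D$. The Hessian of $\varphi$ is the inner product
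\begin{equation}\label{eq:hess}
\langle U,U'\rangle_S=\frac{U_{00}U'_{00}}\pi+\frac1{2\pi}\tr\big[M^{-1}(U-U_{00}M)M^{-1}(U'-U'_{00}M)\big].
\end{equation}
On the convex set $\mathcal K=\{S: c\le\pi\le1,\ cI\preceq M\preceq CI\}$, the squared norm $\|U\|_S^2$ is comparable to $U_{00}^2+\|U-U_{00}M\|_F^2$. If $\pi$ and $M$ move within $\mathcal K$ by at most $\epsilon\le1$, measuring $M$ in Frobenius norm, then \eqref{eq:hess} changes by at most $C\epsilon\|U\|_S\|U'\|_S$.

Firstly, we compare the two estimates. Let
\[
S_k=\frac1m\sum_{j\le m}q_{jk}v_jv_j^\top,\qquad S^0_k=\frac1m\sum_{j<m}q^0_{jk}v_jv_j^\top,\qquad X=\frac1m v_mv_m^\top .
\]
We work on the event that Lemma \ref{lem:apriori} holds for both samples and that $d/2\le|v_m|^2\le2d$. Then $S_k,S_k^0\in\mathcal K$, and $cd/m\le\|X\|_S\le Cd/m$ throughout $\mathcal K$. We have $S_k-S_k^0=V_k+q_{mk}X$, with $V_k$ in the span $\mathcal V$ of $\{v_jv_j^\top:j<m\}$. Let $\langle\cdot,\cdot\rangle_k$ be the average of \eqref{eq:hess} over the segment from $S_k^0$ to $S_k$. Integration gives, for all $z$,
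\begin{equation}\label{eq:increment}
t_k(z)-t_k^0(z)=\langle V_k+q_{mk}X,\ vv^\top\rangle_k+\log(1-1/m).
\end{equation}
Insert this in \eqref{eq:mono} and sum over $j<m$. The common constant cancels, which leaves
\begin{equation}\label{eq:energy}
\sum_k\|V_k\|_k^2\le\sum_k|\langle X,V_k\rangle_k| .
\end{equation}
In particular, $U=S_k-S_k^0$ satisfies $\|U\|_k\le Cd/m$. At a point $S$ of the segment,
\[
U-U_{00}M=\frac{(S_k)_{00}\,(S^0_k)_{00}}{S_{00}}\,(M_k-M_k^0).
\]
So $\pi$ and $M$ move by at most $Cd/m$ along the segment. Therefore $\langle\cdot,\cdot\rangle_k$ agrees with $\langle\cdot,\cdot\rangle_{S_k^0}$ up to $Cd/m$ times the product of the norms.

Secondly, we show that $X$ is nearly orthogonal to $\mathcal V$. Condition on the first $m-1$ samples and take $S=S_k^0$. By \eqref{eq:hess},
\[
\langle V,vv^\top\rangle_S=V_{00}/\pi+\langle A_V,vv^\top-M\rangle ,
\]
where $A_V$ is linear in $V$ and $\|A_V\|_F\le C\|V\|_S$. Let $\Pi$ be the orthogonal projection on $\{A_V:V\in\mathcal V\}$, and put $Z=\|\Pi(vv^\top-I)\|_F$. Then $|\langle V,vv^\top\rangle_S|\le C(\sqrt d+Z)\|V\|_S$ for all $V\in\mathcal V$.

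The rank of $\Pi$ is below $m$, so $\E Z^2\le Cm$ by \eqref{eq:hw}. On the ball $|v|^2\le2d$, which has probability at least $1-Ce^{-cd}$, the function $Z$ is $3\sqrt d$-Lipschitz. A Lipschitz extension from this ball has median at most $C\sqrt m$. Applying (A1) to the extension gives $\Prob(Z>C\sqrt m+\eta d)\le Ce^{-c\eta^2d}$ for $0<\eta\le1$.

Now suppose that $d/\eta\le m\le\eta^2d^2$. Outside the exceptional events, the two steps give $|\langle X,V\rangle_k|\le C\eta(d/m)\|V\|_k$ for all $V\in\mathcal V$. Then \eqref{eq:energy} gives $\|V_k\|_k\le C\eta d/m$, and \eqref{eq:increment} gives
\[
\delta_{lk}=q_{ml}\,m\|X\|_l^2-q_{mk}\,m\|X\|_k^2+O(\eta\Lambda).
\]
Each $m\|X\|_k^2$ lies between $c\Lambda$ and $C\Lambda$, with constants independent of $\eta$. A small fixed $\eta$ completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:source} and $CD\le m\le cD^2$. For each $j$,
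\[
\Prob(\text{the posterior changes at }z_j)\le Ce^{-cD^2/m}.
\]
In particular, if $CD\le m\le c'D^2/\log D$, then with probability at least $1-1/D$, TR-QDA and the source have exactly the same posteriors at all $m$ target samples.
\end{theorem}
\begin{proof}
By symmetry, take $j=m$. If the posterior changes, there are classes $k,l$ with $q_{mk}=0$ and $q_{ml}\ge1/K$. On the event of Lemma \ref{lem:loo}, condition \eqref{eq:kkt} then gives
\[
(s_l-s_k)(z_m)\ \ge\ (t_l-t_k)(z_m)\ \ge\ (t_l^0-t_k^0)(z_m)+c\Lambda .
\]
So $|s_l-s_k|$ or $|t_l^0-t_k^0|$ is at least $c\Lambda/2$ at $z_m$. Both functions are independent of $z_m$. By \eqref{eq:source} and Lemma \ref{lem:apriori}, this has probability at most $Ce^{-c\Lambda}+Ce^{-cD}$, and $\Lambda\le D$. The last claim follows from a union bound over $j$. \qed
\end{proof}

On this event, the strict improvement guaranteed in \cite{KL} is the same for every labelling and lies entirely in the marginal likelihood of the features. The agreement with the source does not extend beyond the sample.

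\begin{corollary}\label{cor:fresh}
Assume \eqref{eq:source} and $D\ll m\ll D^2$. For all $k,l$, the variance of the TR log-odds $t_k(z)-t_l(z)$ over a new target sample $z$ tends to zero in probability.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:apriori}, the weights are bounded and $\|E_{w_k-w_l}\|_F=\|M_k-M_l\|_F\le C$. Lemma \ref{lem:matrix}(i) then gives $\overline{(w_k-w_l)^2}=o(1)$. Add the first inequality in \eqref{eq:apriori} to its counterpart with $k$ and $l$ exchanged. This bounds \eqref{eq:sym} by $\overline{(w_k-w_l)(s_k-s_l)}$, which is $o(1)$ by Cauchy--Schwarz and \eqref{eq:source}. Hence $\|M_k^{-1}-M_l^{-1}\|_F=o(1)$, and \eqref{eq:hw} bounds the variance. \qed
\end{proof}

\section{Counterexamples}
The limits in our theorems are reached by standard Gaussian targets and by sources that do not depend on the sample. We specify a source by its scores up to a common function. Any quadratic scores can be realized, by subtracting a large common multiple of $|z|^2$ and normalizing.

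\begin{theorem}\label{thm:sharp}
Let the target distribution be standard Gaussian.
\begin{itemize}
\item[(a)] For each $K\ge4$ and $D\ll m\ll D^2$, there are sources for which at least $c_Km$ predictions change, with probability tending to one.
\item[(b)] For $K=2$, fixed $\gamma>0$, $m\ge\gamma D^2$ and $D$ large, there are sources for which the expected number of changed predictions is at least $c_\gamma m$.
\item[(c)] For $K=2$, there is a source satisfying \eqref{eq:source} with an absolute $B$ such that, for $CD\le m\le cD^2$, the posterior changes at each $z_j$ with probability at least $ce^{-CD^2/m}$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\zeta_1,\dots,\zeta_D$ for the coordinates of $z$.

(a) We construct a labelling that nearly satisfies \eqref{eq:kkt}. Choose $b$ with $\Prob(\zeta_K>b)=\frac14$. If $\zeta_K\le b$, let $Q(z)$ put all mass on class $K$. Otherwise, let $Q_K=0$ and let $(Q_1,\dots,Q_{K-1})$ be the Euclidean projection of $R\,(\zeta_1,\dots,\zeta_{K-1})$ on the simplex. Put
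\[
\rho_k=\E Q_k,\qquad\tau_k=\E Q_k^2/\rho_k,\qquad g_k(z)=\big(Q_k(z)-\tau_k/2\big)/\rho_k .
\]
Then $\rho_K=\frac34$ and $\tau_K=1$. For $k<K$, we have $\rho_k=\frac1{4(K-1)}$, and the common value of $\tau_k$ tends to $1$ as $R\to\infty$. Fix $R$ so that it is at least $0.9$.

Take $s_k=\Lambda R\zeta_k/\rho_k$ for $k<K$, and $s_K=-\beta(\zeta_K-b)$. The projection is supported on the classes $k<K$ that minimize $Q_k-R\zeta_k$. Hence, for $\beta=\beta(m,D)$ large enough, two things hold with probability tending to one. The labelling $q_j^*=Q(z_j)$ satisfies \eqref{eq:kkt} with $\Lambda g_k$ in place of $t_k$, and the source predicts class $K$ at no sample with $\zeta_K>b$.

Let a star indicate the fit of $q^*$. By Lemma \ref{lem:fit}(a) and the law of large numbers, $t_k^*-\log\N_I$ differs from $\Lambda g_k$ by $o(\Lambda)$ in mean absolute value over the sample. So \eqref{eq:mono} gives
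\[
\frac1m\sum_{j,k}(q_{jk}-q^*_{jk})(t_k-t_k^*)(z_j)\le o(\Lambda).
\]
By \eqref{eq:mean}, the left-hand side is the symmetrized divergence between the two joint models. As $\pi_k^*\to\rho_k>0$, both $\log(\pi_k^*/\pi_k)$ and $\KL(M_k^*\|M_k)$ are $o(\Lambda)$.

Fix $\varepsilon>0$ and let $F$ be any set of at least $\varepsilon m$ samples. Put
\[
Y=(M_k^*)^{-1/2}(M_F-M_k^*)(M_k^*)^{-1/2},\qquad P=(M_k^*)^{1/2}M_k^{-1}(M_k^*)^{1/2}.
\]
By Lemma \ref{lem:matrix}, $\|Y\|\le C$ and $\|Y\|_F\le C\sqrt\Lambda$. The eigenvalues $\nu_i$ of $P$ satisfy $\sum_i(\nu_i-1-\log\nu_i)=o(\Lambda)$. Splitting them at $2$ writes $P-I$ as a matrix of Frobenius norm $o(\sqrt\Lambda)$ plus one of trace norm $o(\Lambda)$. Thus $\langle Y,P-I\rangle=o(\Lambda)$. By \eqref{eq:mean}, the average of $t_k^*-t_k$ over $F$ is $o(\Lambda)$, uniformly in $F$.

Because $1/(K-1)\le\frac13$, the region $\Omega=\{\zeta_K>b,\ \max_kQ_k\le0.35\}$ has a positive probability that depends only on $K$. On $\Omega$, we have $g_K=-\frac23$ and $g_k\le-1.2$ for $k<K$. Over any set of at least $\varepsilon m$ samples in $\Omega$, the average of $t_K-t_k$ is therefore at least $\Lambda/2-o(\Lambda)>0$. It follows that the prediction changes to $K$ at all but $o(m)$ samples in $\Omega$.

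(b) Take $s_1-s_2=\beta(\zeta_1-1)$. For $\beta=\beta(m,D)$ large enough, with probability tending to one, the hard labelling by the sign of $\zeta_1-1$ and its fit satisfy \eqref{eq:kkt}. By Lemma \ref{lem:saddle}, TR-QDA is then ordinary QDA on these labels. Its population version has moment matrices $M_k^\infty$ that differ from $I$ in a fixed $2\times2$ block. Its log-odds are a strictly concave parabola $f(\zeta_1)$, because the class variances of $\zeta_1$ are about $0.20$ and $0.63$.

Let $t^0$ be the scores of the fit to the first $m-1$ hard labels. With probability tending to one, $\|M_k^0-M_k^\infty\|\le C\sqrt{d/m}$ \cite[Theorem 5.39]{Vershynin}. Then $h=t_1^0-t_2^0-f$ has the form $v^\top Av+\text{const}$, with $\|A\|=o(1)$ and $\|A\|_F\le C_\gamma$. Also $|\E_zh|\le C_\gamma$, by \eqref{eq:mean} with $M=M_k^\infty$, $M'=M_k^0$ and $H=I$.

Let $W$ be the average of $h(z_m)$ over the first coordinate $\zeta_1$ of $z_m$. Given the first $m-1$ samples, $\E W^2\le C_\gamma$ and $\E(h(z_m)-W)^2\le C\|A\|^2=o(1)$. By \eqref{eq:increment} with $V_k=0$, including $z_m$ in the fit changes the log-odds at $z_m$ by at most $C\Lambda\le C_\gamma$. Altogether,
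\[
(t_1-t_2)(z_m)\le f(\zeta_1)+W+C_\gamma+o(1),
\]
where $W$ is independent of $\zeta_1$. Since $f\to-\infty$, there is a $T=T(\gamma)>1$ such that the prediction at $z_m$ changes to class $2$ with probability at least $\frac12\Prob(\zeta_1>T)-o(1)$.

(c) One of the two classes of the TR estimate without $z_m$ has prior at least $\frac12$. The slab argument in Lemma \ref{lem:matrix}(iii) shows that, for $m\ge CD$ and with probability at least $\frac12$, the inverse covariance of this class has norm at most $C_0$. This constant is absolute and does not depend on the source.

Take $s_1-s_2=(C_0+2)\zeta_1\zeta_2$ and put $h=(t_1^0-t_2^0)-(s_1-s_2)$. Along the two diagonals of the $(\zeta_1,\zeta_2)$-plane, $s_1-s_2$ has second derivatives $\pm(C_0+2)$. The Hessian of $t_1^0-t_2^0$ is $(\Sigma_2^0)^{-1}-(\Sigma_1^0)^{-1}$, which is at least $-C_0I$ or at most $C_0I$. So $|h''|\ge2$ along one of the diagonals.

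On each line in that direction, the set $\{|h|\le y\}$ has length at most $3\sqrt y$. It therefore misses a length $\sqrt y$ of the interval $[-2\sqrt y,2\sqrt y]$. This gives $\Prob(|h(z_m)|>y)\ge ce^{-2y}$ for $y\ge1$. Take $y=C\Lambda$, the bound on $|\delta_{12}|$ in Lemma \ref{lem:loo}. The posterior then changes with probability at least $ce^{-2C\Lambda}-Ce^{-cD}$. The first term dominates when $m/D$ and $D$ are large enough. \qed
\end{proof}

By (c), the expected number of changed posteriors diverges when $m$ is a large multiple of $D^2/\log D$. In (a), the changes occur where three or more small classes meet, and they go to a class that the source rules out. If the source predictions are the true labels, TR-QDA turns zero error into a constant error.

\section{Discussion}
Theorem \ref{thm:labels} applies even when there is much to gain. Take two balanced Gaussian classes with a common covariance and a fixed separation, and translate the target far along the discriminant direction. The source classifier is then close to chance, while re-centring the target data nearly restores the Bayes error. For $D\ll m\ll D^2$, TR-QDA stays close to chance.

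Our results concern the unregularized estimator as defined in \cite{KL}. They do not cover $D<m<CD$, and the constants are not explicit, so they make no claim about low-dimensional data sets. The mechanism requires class-specific covariance matrices and does not address linear discriminant analysis. Condition \eqref{eq:source} can fail for a source fitted without regularization to far fewer than $D^2$ labelled samples. Theorem \ref{thm:labels} covers those sources as well.

\subsection{Related Work}
The contrastive and pessimistic principle is due to Loog \cite{Loog}, and Kouw and Loog carried it over to domain adaptation \cite{TCP,KL}. Their guarantees concern the likelihood and leave open whether predictions change. The closest result is that of Krijthe and Loog \cite{Krijthe}: for decreasing margin losses, no semi-supervised linear classifier can safely improve on the supervised one. They exhibit a soft labelling that reproduces the supervised parameters. For discriminant analysis, there is almost surely no labelling that reproduces the source parameters, which is why the likelihood strictly improves. Theorem \ref{thm:exact} shows that the worst-case labelling can still reproduce all the source posteriors on the sample.

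The influence of a sample on its own class also traps Lloyd's algorithm, for which nearly every partition is a fixed point in high dimensions \cite{Lloyd2,Lloyd1}. Those results concern hard partitions and class means. Lemma \ref{lem:fit} concerns covariance matrices and arbitrary soft labels, with far more samples than features. Yang and Cheng \cite{YC} study supervised QDA when the dimension is comparable to the sample size. The scale $D^2$ also governs the fitting of ellipsoids to random points \cite{BM,KS,MW}, and the exact interpolation in Theorem \ref{thm:exact} resembles the proliferation of support vectors \cite{HMX}.

Several tools are borrowed. The decoupling in Lemma \ref{lem:matrix} follows work on restricted isometries \cite{ALPT}. The sampling step in Lemma \ref{lem:fit} is Maurey's empirical method \cite{Pisier}. Lemma \ref{lem:loo} is a leave-one-out argument of the kind used for high-dimensional regression \cite{EK}.

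\section{Conclusion}
Target Robust QDA improves the likelihood with $D+1$ target samples. With two or three classes and $m\gg D$, however, it needs order $D^2$ samples to change a constant fraction of the predictions, whatever the source. With four classes it can do so earlier. For sources of moderate confidence, it returns the source posteriors exactly on samples of size up to order $D^2/\log D$, while its posteriors on new samples become constant.

\end{document}
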